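# Near-linear size formulations of the cycle inequalities for cut cones on surfaces

Claude

*Autonomous unpublished manuscript*

#### Abstract

For a graph $G$ with $n$ nodes, we study the cut cone $\operatorname{CUT}(G)$ and its relaxation by the cycle inequalities, the metric cone $\operatorname{MET}(G)$. On a fixed surface, triangle inequalities give a formulation of size $O(n^{3/2})$, and they cannot do better even for grids. We show that, for graphs of fixed Euler genus, there is a linear system with $O(n\log^3 n)$ variables and constraints whose projection contains $\operatorname{CUT}(G)$ and is contained in $\operatorname{MET}(G)$. The result extends to clique-sums of graphs that have bounded genus after a bounded number of nodes are deleted. When this genus is zero, the projection is exactly $\operatorname{MET}(G)$. For graphs of fixed Euler genus, the construction gives two more systems of the same size: an exact formulation of the cone generated by the cycles, and a relaxation of the traveling salesman problem that implies all the subtour elimination constraints.

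KEY WORDS: metric cone, cut cone, cycle inequalities, extended formulation, bounded genus, graph partitioning.

## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph with $n\ge 2$ nodes and $m$ edges. For $U\subseteq V$, we write $\delta(U)$ for the cut defined by $U$ and for its incidence vector. The *cut cone* $\operatorname{CUT}(G)$ is generated by these vectors. It is contained in the *metric cone* $\operatorname{MET}(G)$, the set of all $x\in\mathbb R_+^E$ satisfying the *cycle inequalities*

$$x_e\le x(C\setminus\{e\})\qquad\text{for every cycle } C \text{ and every } e\in C. \tag{1}$$

The two cones coincide for planar graphs (Seymour (1981)). The $0/1$ points of $\operatorname{MET}(G)$ are the multicuts, i.e., the sets of edges joining different classes of a partition of $V$. A multicut is half a sum of cuts. Hence any cone between $\operatorname{CUT}(G)$ and $\operatorname{MET}(G)$, intersected with the unit cube, gives a formulation of graph partitioning whose relaxation is at least as strong as (1).

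The *size* of a linear system is its number of variables plus its number of constraints. The triangle inequalities of $K_n$ give an extended formulation of $\operatorname{MET}(G)$ of size $O(n^3)$ (Barahona (1993)). Nguyen, Minoux and Nguyen (2017) reduced the number of triangle inequalities to $O(nm)$, and obtained size $O(n)$ for series-parallel graphs. They asked how much further one can go for sparse graphs, and in particular for classes of planar graphs. On a fixed surface, nested dissection (Lipton et al. (1979), Gilbert et al. (1984)) yields a chordal supergraph with $O(n^{3/2})$ triangles, and thus a formulation of that size. We know of no smaller published system that is valid for all cuts and implies (1) on these graphs.

We obtain such a system of size $O(n\log^3 n)$ for every fixed surface. Triangle inequalities alone cannot achieve this (Proposition 1). Instead, we regard a cut and a cycle as curves on the surface and assemble both from short pieces at the same time. The slack of (1) then becomes a sum of terms, each comparing three points of the cycle with at most three points of the cut. Along a separator with $b$ points there are about $b^3$ triples, but $O(b^2\log^2 b)$ nonnegative variables turn out to express all of these terms.

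Section 2 carries this out for arbitrary curves. Section 3 derives the formulation for the cut cone and extends it to apex nodes and clique-sums. It also treats the cone of cycles and the subtour elimination constraints.

For positive genus, we prove that the projection lies between $\operatorname{CUT}(G)$ and $\operatorname{MET}(G)$, not that it equals $\operatorname{MET}(G)$. Our results do not cover the non-homogeneous cycle inequalities of Barahona and Mahjoub (1986), which define the metric polytope. Section 4 discusses what remains open.

## 2 An $O(N\log^3 N)$ size formulation for crossings of curves

In this section, $\Sigma$ is a connected compact surface of Euler genus $g$ with at most one boundary circle. All objects are piecewise linear, and homology is taken modulo 2. The word "bounded" and the $O(\cdot)$ notation refer to constants that depend only on $g$.

Let $\Gamma$ be a simple graph with $N\ge2$ nodes and maximum degree at most 3, embedded in the interior of $\Sigma$. Fix small disjoint discs $D_v$ around its nodes, and let $\Sigma_v$ be $\Sigma$ minus the interior of $D_v$.

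A *region* $S$ is a compact subsurface, not necessarily connected, whose boundary avoids the nodes and crosses the edges transversally. The points of $\Gamma\cap\partial S$ are its *ports*, and $b(S)$ is their number. A *chain* of $S$ is a set of edges and truncated edges of $\Gamma\cap S$ with even degree at every node. A *route* is a chain that is either a cycle or a path between two ports. The *class* $[P]$ of a chain $P$ is its homology class in $S$ relative to the ports. Given weights $x_v$ on the nodes of degree 2, we write $x(P)$ for the total weight of those lying on $P$.

A *curve system* $\mathcal D$ is a finite family of closed curves and of arcs with both ends on $\partial\Sigma$. The curves may intersect themselves and each other. They are transversal to the circles $\partial D_v$, and they meet the edges of $\Gamma$ only by crossing $\Gamma$ at nodes of degree 2. Let $x^{\mathcal D}_v$ be the number of crossings at $v$.

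The *pieces* of $\mathcal D$ in a region $S$ are its closed curves lying in $S$ and the maximal subarcs in $S$ of its other curves. We set

$$\operatorname{odd}_S(P)=\text{the number of pieces of }\mathcal D\text{ in }S\text{ that cross }P\text{ an odd number of times.}$$

This depends only on $[P]$. Indeed, two chains of the same class differ by a boundary in $S$, which every piece crosses an even number of times. Clearly $\operatorname{odd}_S(P)\le x^{\mathcal D}(P)$. Note that the chains of $\Sigma_v$ have a bounded number of classes.

**Theorem 1** *There is a homogeneous linear system of size $O(N\log^3N)$ whose variables include $x_v$ for each node $v$ of degree 2, and $y_v([P])$ for each node $v$ and each class of a chain $P$ of $\Sigma_v$, with the following properties.*

*(a) Every solution satisfies $x\ge0$ and $y_v([P])\le x(P)$ for all $v$ and all chains $P$ of $\Sigma_v$.*

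*(b) For every curve system $\mathcal D$, some solution has $x=x^{\mathcal D}$ and $y_v([P])=\operatorname{odd}_{\Sigma_v}(P)$ for all $v$ and $P$.*

The proof needs three lemmas. The first one is the source of the reduction in size.

Let $s$ be a power of two and $B=\{0,\dots,s-1\}^3$. A function on $B$ is *basic* in either of two cases:

- it is nonnegative and independent of one coordinate;
- for some $t\in\{0,\dots,s\}^3$, it is the indicator of the points $p$ for which $(\mathbf 1[p_i\ge t_i])_{i=1,2,3}$ is one of two given complementary $0/1$ vectors.

**Lemma 1** *There is a family of $O(s^2\log 2s)$ subsets of $B$ such that every basic function is a nonnegative combination of their indicators.*

*Proof:* The $3s^2$ axis-parallel lines handle the first case. In the second case, by reflecting coordinates and taking the union of four families, we may assume that the two vectors are $000$ and $111$.

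For $\lambda=1,2,4,\dots,4s$, the *$\lambda$-cells* are the level sets of

$$p\mapsto\Big(\Big\lfloor\frac{p_1-p_2+s}{\lambda}\Big\rfloor,\ \Big\lfloor\frac{p_2-p_3+s}{\lambda}\Big\rfloor\Big).$$

Our family consists of the intersections with $B$ of the 1-cells and of the sets

$$\{p\in Z:\ p_i\equiv\alpha,\ p_k\equiv\alpha' \pmod{8\lambda}\}, \tag{2}$$

where $\lambda\le2s$, $Z$ is a $\lambda$-cell, $i\ne k$, and $\alpha,\alpha'$ are residues. For each $\lambda$, this gives $O(s^2/\lambda^2)\cdot O(\lambda^2)=O(s^2)$ nonempty sets.

Fix $t$ and write $z=p-t$. Let $E_M(p)$ be 1 if the three numbers $\lfloor z_i/M\rfloor$ are equal, and 0 otherwise. Let $\Psi_\lambda$ equal $E_{4\lambda}$ on the $\lambda$-cell of $t$, and 0 elsewhere. Then $\Psi_{4s}$ is the given basic function, and $\Psi_1$ is the indicator of a 1-cell. It therefore suffices to express each $\Psi_{2\lambda}-\Psi_\lambda$ by the sets (2).

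This difference vanishes outside the $2\lambda$-cell of $t$. Inside that cell we have $|z_i-z_k|<4\lambda$ for all $i,k$. So the residues of $p_i,p_k$ modulo $8\lambda$ determine $(z_i,z_k)$ up to a common shift by a multiple of $8\lambda$. Thus, on each $\lambda$-cell $Z$ within it, we only need to write the difference as a sum of nonnegative functions of two coordinates of $z$, each invariant under such shifts. There are two cases.

- $Z$ contains $t$. The difference is $E_{8\lambda}-E_{4\lambda}$. The interval $(\min_i z_i,\max_i z_i]$ contains at most one multiple of $4\lambda$. The difference is 1 if it contains an odd multiple, and 0 otherwise. It therefore equals the number of pairs $(i,k)\in\{(1,2),(2,3),(3,1)\}$ such that $z_i<\mu\le z_k$ for some odd multiple $\mu$ of $4\lambda$.
- $Z$ does not contain $t$. The difference is $E_{8\lambda}$. One of $z_1-z_2$ and $z_2-z_3$ has constant sign on $Z$, so we can name the coordinates $i,k,l$ with $z_i\le z_k$ throughout $Z$. If $z_l \bmod 8\lambda<4\lambda$, then $E_{8\lambda}=1$ exactly when $\lfloor z_i/8\lambda\rfloor=\lfloor z_l/8\lambda\rfloor$. Otherwise, $E_{8\lambda}=1$ exactly when $\lfloor z_k/8\lambda\rfloor=\lfloor z_l/8\lambda\rfloor$. So the difference is the sum of a function of $(z_i,z_l)$ and a function of $(z_k,z_l)$, both of the required kind. ∎

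A *tiling* of a region $S$ is a bounded number of regions $S_1,\dots,S_q$ with disjoint interiors and union $S$, whose boundaries together form a graph with a bounded number of edges. We call these edges *walls* and their ends *corners*. Every boundary circle contains a corner, and no corner lies on $\Gamma$. A curve system is in *general position* if it avoids the corners and meets the walls transversally at pairwise distinct points.

For every region $R$ under consideration, we use one variable $y_R([P])$ for each class of a route $P$ of $R$.

**Lemma 2** *Let $S_1,\dots,S_q$ be a tiling of $S$ with at most $b$ ports in total, where $b\ge2$. There is a homogeneous system of size $O(b^2\log^2b)$, in $y_S,y_{S_1},\dots,y_{S_q}$ and additional variables, with the following properties.*

*(a) If the walls cut a route $P$ of $S$ into routes $P^k$ of tiles $S_{i(k)}$, then every solution satisfies $y_S([P])\le\sum_k y_{S_{i(k)}}([P^k])$.*

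*(b) For every curve system in general position, some solution has $y_R=\operatorname{odd}_R$ for $R=S,S_1,\dots,S_q$.*

*Proof:* We first write a system with $O(b^3)$ inequalities and then compress it.

*Strands.* A wall is *inner* if it borders two tiles and *outer* otherwise. Parametrize the open walls by disjoint real intervals, with all inner walls below all outer walls. This gives a *height* to every point of a wall other than a corner.

Let $S'$ be the disjoint union of the tiles. Its boundary consists of two copies of each inner wall and one copy of each outer wall. We call these copies *sides*. Let $O$ be the set of corners of $S'$. The space $H=H_1(S',O)$ has bounded dimension.

An *elementary strand* is a path route of a tile, or a piece of the curve system in a tile that is an arc. Consecutive elementary strands are linked at points of inner walls, called *joints*. A *strand* is a concatenation of elementary strands, taken along a route of $S$ or along a curve, in which all joints are lower than both ends. Its two ends are regarded as points of sides.

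Extend an elementary strand $P$ of $\Gamma$ from each end, along the side, down to the lower corner of that side. Let $\beta(P)\in H$ be the class of the result. For a general strand $P$ of $\Gamma$, let $\beta(P)$ be the sum over its elementary strands. The *type* of $P$ consists of $\beta(P)$ and its two ends. There are $O(b^2)$ types.

*A parity formula.* Write $P\cdot\gamma$ for the number of crossings of $P$ and $\gamma$ modulo 2. A piece $\gamma$ of the curve system in a tile avoids $O$, so intersection with $\gamma$ defines a linear form $f_\gamma$ on $H$. For a concatenation $\gamma$ of pieces, let $f_\gamma$ be the sum of their forms.

Let $P$ be a strand of $\Gamma$, and let $\gamma$ be a strand or a closed curve of the curve system in $S$. Suppose that every joint of either one is lower than every end of the other. Then, modulo 2,

$$P\cdot\gamma=f_\gamma(\beta(P))+\sum_{a\text{ end of }P}\big(j_\gamma(a)+e_\gamma(a)\big). \tag{3}$$

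Here $j_\gamma(a)$ is the number of joints of $\gamma$ on the wall of $a$, and $e_\gamma(a)$ is the number of ends of $\gamma$ on the side of $a$ that are lower than $a$.

When there are no joints, (3) says that the extension of $P$ adds one intersection for each end of $\gamma$ that it passes. For the general case, sum this over all pairs of elementary parts. A joint counts as an end on both sides of its wall. Hence:

- a joint of $P$ and a joint of $\gamma$ contribute 0 or 2;
- a joint of $P$ and an end of $\gamma$ contribute 0, since the end is higher;
- an end of $P$ and a joint of $\gamma$ contribute 1 exactly when they lie on the same wall.

This proves (3).

*The uncompressed system.* Take a curve system in general position. Start with its pieces in the tiles, and link them at their joints in order of increasing height. The strands and closed curves present once all joints below $\tau$ have been made are the *components at time $\tau$*. Let $\operatorname{odd}_\tau(P)$ be the number of these components $\gamma$ with $P\cdot\gamma=1$. This number drops by 2 when two distinct components with $P\cdot\gamma=1$ are linked, and is otherwise unchanged.

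Introduce one variable $w(P)$ for each type of a strand $P$ of $\Gamma$. Its intended value is $\operatorname{odd}_\tau(P)$, where $\tau$ is the height of the lower end of $P$. By (3), this value depends only on the type. We impose

$$
\begin{aligned}
w(P)&\le y_{S_i}([P]) &&\text{for } P \text{ an elementary strand in } S_i,\\
y_S([P])&\le w(P) &&\text{for } P \text{ a path route of } S,\\
y_S([C])&\le w(P) &&\text{for } P \text{ obtained by opening a cycle } C \text{ at its highest joint},\\
y_S([C])&\le y_{S_i}([C]) &&\text{for } C \text{ a cycle inside } S_i.
\end{aligned} \tag{4}
$$

There are $O(b^2)$ distinct inequalities (4). The intended values satisfy them, because $\operatorname{odd}_\tau$ is nonincreasing in $\tau$.

Every non-elementary strand $P$ splits at its highest joint into two strands $P_1,P_2$. We also impose

$$w(P_1)+w(P_2)-w(P)\ge0. \tag{5}$$

By induction on the number of joints, (4) and (5) imply (a).

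*The slack of (5).* Let $h_1$ be the height of the highest joint of $P$, and let $h_2\le h_3$ be the heights of its ends. Name the halves so that $P_1$ has the end at $h_2$. Inequality (5) is determined by $(h_1,h_2,h_3)$ and a *label*, which consists of $\beta(P_1)$, $\beta(P_2)$ and the sides of the four ends of $P_1,P_2$. The number of labels is bounded.

For the intended values, the left-hand side of (5) equals

$$\big[\operatorname{odd}_{h_1}(P_1)+\operatorname{odd}_{h_1}(P_2)-\operatorname{odd}_{h_1}(P)\big]+\big[\operatorname{odd}_{h_1}(P)-\operatorname{odd}_{h_2}(P)\big]=2\sum_\gamma K_\gamma . \tag{6}$$

The sum runs over all components $\gamma$ that are present at some time. We have $K_\gamma=1$ in the following two mutually exclusive cases, and $K_\gamma=0$ otherwise:

(i) $\gamma$ is present at time $h_1$, and $P_1\cdot\gamma=P_2\cdot\gamma=1$;

(ii) $\gamma$ is formed between times $h_1$ and $h_2$ from two distinct strands $\gamma_1,\gamma_2$, and $P\cdot\gamma_1=P\cdot\gamma_2=1$.

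In particular, the intended values satisfy (5).

A component $\gamma$ has at most three relevant heights: the height $a_1$ of its highest joint and the heights $a_2\le a_3$ of its ends, where these exist. Formula (3) applies to the products in (i) and (ii) whenever the corresponding time condition holds. So, for a fixed $\gamma$ and a fixed label, $K_\gamma$ depends only on the comparisons between the $h_i$ and the $a_k$.

*Compression.* Only $O(b^2)$ inequalities (5) have $h_2=h_3$, and we keep these unchanged. For the others, number the distinct heights of ports in increasing order, adding dummy heights to reach a power of two. Given $h_1<h_2<h_3$, let $s$ be the largest power of two for which their numbers lie in three distinct dyadic intervals $I_1,I_2,I_3$ of length $s$. Assign the inequality to the cube $I_1\times I_2\times I_3$. Two of these intervals are siblings, so $O(b^2/s^2)$ cubes of side $s$ occur.

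We claim that, for a fixed label, cube and $\gamma$, the values $K_\gamma$ are those of a basic function on the cube.

If the range of heights of some $I_i$ contains no $a_k$, then $K_\gamma$ is independent of $h_i$, and the claim holds. Otherwise all three $a_i$ exist, and $a_i$ lies in the range of $I_i$ for each $i$. In particular,

$$\max(h_1,a_1)<\min(h_2,a_2).$$

Put $\zeta_i=\mathbf 1[h_i>a_i]$. For $i=2,3$, let $\varepsilon_i$ be 1 if the ends at $h_i$ and $a_i$ are on the same side, and 0 otherwise. This is determined by $\gamma$ and the label. Let $\gamma_1$ be the half of $\gamma$ that has the end at $a_2$. By (3), there are constants $c,c',c''$ such that, modulo 2,

$$
\begin{aligned}
P\cdot\gamma&=c+\varepsilon_2\zeta_2+\varepsilon_3\zeta_3,\\
P_1\cdot\gamma&=c'+\varepsilon_2\zeta_2 &&\text{when }\zeta_1=1,\\
P\cdot\gamma_1&=c''+\varepsilon_2\zeta_2 &&\text{when }\zeta_1=0.
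\end{aligned}
$$

When $\zeta_1=1$, we have $K_\gamma=1$ exactly if $P\cdot\gamma=0$ and $P_1\cdot\gamma=1$. When $\zeta_1=0$, we have $K_\gamma=1$ exactly if $P\cdot\gamma=0$ and $P\cdot\gamma_1=1$.

If $c'=c''$, or $\varepsilon_2=0$, or $\varepsilon_3=0$, then $K_\gamma$ is independent of one coordinate. In the remaining case, $K_\gamma=1$ exactly when $\zeta_2+\zeta_3$ and $\zeta_1+\zeta_2$ have prescribed parities. The solutions are two complementary vectors $\zeta$, which proves the claim.

Now, for each label, each cube and each set $F$ given by Lemma 1, introduce a variable $\xi_F\ge0$. Replace each inequality (5) having this label and cube by

$$w(P_1)+w(P_2)-w(P)=\sum_{F\ni(h_1,h_2,h_3)}\xi_F . \tag{7}$$

These equations imply (5), so (a) still holds. By (6), the claim and Lemma 1, the intended values extend to a solution, which gives (b). The number of new variables is

$$\sum_s O(b^2/s^2)\cdot O(s^2\log 2s)=O(b^2\log^2b).$$

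Finally, keep only a maximal linearly independent subset of the equations (7). The solution set does not change, and the equations no longer outnumber the variables. ∎

The third lemma is a recursive decomposition with few holes, in the manner of Fakcharoenphol and Rao (2006) and Klein et al. (2013). It uses two known facts about a triangulation of a closed surface with $M$ vertices.

- If the surface is not the sphere, there is a noncontractible simple cycle of length $O(\sqrt M)$ (Albertson and Hutchinson (1978); see also Colin de Verdière et al. (2015)).
- On the sphere, for any nonnegative vertex weights, there is a simple cycle of length $O(\sqrt M)$ with at most $2/3$ of the weight strictly on either side (Miller (1986)).

**Lemma 3** *There is a rooted tree of regions with root $\Sigma$ such that the children of each non-leaf region form a tiling of it, each disc $D_v$ is a leaf, each leaf $R$ has $O(1+b(R))$ routes, and*

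$$\sum_R(1+b(R))^2=O(N\log N).$$

*Proof:* If $\Sigma$ has a boundary, cap it and treat the cap as the disc of an extra isolated node. At the end, discard this leaf and remove its interior from all regions. Throughout, we treat the discs $D_v$ as fat nodes, which cutting curves do not enter.

*One cut.* Let $R$ be a connected region with $\nu$ nodes, $b$ ports and a bounded number of boundary circles, called *holes*. Put $M=\nu+b+1$. Place an auxiliary vertex on the edge next to each port, and contract each hole to a vertex. By adding edges and subdividing, extend the resulting graph to a triangulation of a closed surface with $O(M)$ vertices.

Take a simple cycle of length $O(\sqrt M)$ in it. Since $\Gamma$ has degree at most 3, a slight redrawing of the cycle avoids the nodes and crosses $\Gamma$ transversally in $O(\sqrt M)$ points. In $R$, it becomes a closed curve or a bounded number of disjoint arcs.

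As children of $R$, take thin bands around these curves and the closures of the at most two remaining components. This is a tiling. A band meets $\Gamma$ in disjoint segments, and we make it a leaf.

*Removing the genus.* Cut along noncontractible cycles as long as possible. Each resulting component has smaller Euler genus. After a bounded number of cuts, we have a bounded number of planar regions. Each has $O(\sqrt N)$ ports and at most $h_0$ holes, for a constant $h_0\ge10$.

*Planar regions.* We process such a region in a *round* of ten levels of cuts, each level being applied to all current parts. The weights are on the auxiliary vertices at the ports for six levels, on the nodes for two levels, and on the holes for the last two.

A cut raises the number of holes of a part by at most one. Each of the last two levels takes $h$ holes to at most $2h/3+1$. So the final parts have at most $\frac49(h_0+8)+\frac53\le h_0$ holes. For a constant $c$, their numbers of ports and nodes satisfy

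$$b_i\le \frac b{10}+c\sqrt M,\qquad \sum_i b_i\le b+c\sqrt M,\qquad \nu_i\le\frac49\nu+c\sqrt M,\qquad \sum_i\nu_i=\nu .$$

It follows that $\sum_i b_i^2\le b^2/2+c'M$ for a constant $c'$.

Define $\Phi(R)=b^2+(3c'+3)\,\nu\log_2\nu\ge0$, with $0\log_2 0=0$. Suppose that $M\ge M_0$, where $M_0$ is a sufficiently large constant. If $\nu\ge b$, then $M\le3\nu$ and $\nu_i\le\nu/2$ for all $i$. If $\nu<b$, then $M\le2b$ and $b$ is large. In both cases,

$$\Phi(R)-\sum_i\Phi(R_i)\ge \frac{b^2}{4}+M .$$

All regions created in the round contribute $O(b^2+M)$ to the sum in the lemma. Repeat the rounds while $M\ge M_0$. The process terminates, and its total contribution is at most a constant times the initial potential, which is $O(N\log N)$.

Finally, tile each remaining part by its discs $D_v$ and the closure of the rest. This creates a bounded number of leaves per part, each with a bounded number of ports and routes. ∎

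*Proof of Theorem 1:* Take the tree of Lemma 3, and let $R^c$ denote the closure of $\Sigma\setminus R$. Introduce the variables $y_R$ and $y_{R^c}$ for all regions $R$ of the tree. We impose $x\ge0$ and the following constraints:

- $y_R([P])\le x(P)$ for each route $P$ of each leaf $R$;
- the system of Lemma 2 for the tiling of each non-leaf region by its children;
- for each child $R'$ of a region $R$, the system of Lemma 2 for the tiling of $(R')^c$ by $R^c$ and the siblings of $R'$ (where $R^c$ is omitted if $R=\Sigma$).

By Lemma 2(a) and induction from the leaves, $y_R([P])\le x(P)$ for every route $P$ of every $R$. A second induction, from the root, gives the same for every $R^c$.

Since $D_v^c=\Sigma_v$, we may put $y_v=y_{D_v^c}$. Add variables for the remaining classes of chains of $\Sigma_v$. Add also the constraints $y_v(0)=0$ and $y_v(\pi+\pi')\le y_v(\pi)+y_v(\pi')$ for all classes $\pi,\pi'$ of chains, a bounded number for each $v$. Every chain is a disjoint union of routes, so (a) follows.

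For (b), perturb $\mathcal D$ slightly so that it is in general position for all the tilings. This changes neither $x^{\mathcal D}$ nor any $\operatorname{odd}_{\Sigma_v}$. Set $y_S=\operatorname{odd}_S$ for every region $S$ in use. The leaf constraints and the subadditivity constraints hold, and Lemma 2(b) supplies the remaining variables.

Each region takes part in a bounded number of tilings, and $b(R^c)=b(R)$. By Lemmas 2 and 3, the total size is $O(N\log N)\cdot O(\log^2N)$. ∎

Several ingredients above come from earlier work. Replacing inequalities by a nonnegative factorization of their slacks, as in (7), is the method of Yannakakis (1991). Fakcharoenphol and Rao (2006) exploited the order of the nodes along a separator to speed up shortest path computations in planar graphs. Chambers et al. (2009) classified paths by homology modulo 2 in order to compute minimum cuts on surfaces.

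## 3 Near-linear size formulations for cuts, cycles and tours

Recall that the *torso* of a bag in a tree decomposition is the graph induced by the bag, with its intersection with each neighboring bag completed to a clique. Let $\mathcal G(g,a)$ be the class of graphs having a tree decomposition in which every torso has Euler genus at most $g$ after at most $a$ nodes are deleted. It contains all graphs of Euler genus at most $g$.

**Theorem 2** *Fix $g$ and $a$. Every $n$-node graph $G\in\mathcal G(g,a)$ has a linear system of size $O(n\log^3n)$ whose projection $Q$ on $\mathbb R^E$ satisfies*

$$\operatorname{CUT}(G)\subseteq Q\subseteq\operatorname{MET}(G).$$

*If $g=0$, then $Q=\operatorname{MET}(G)$.*

*Proof:* Suppose first that $G$ is embedded in a closed surface $\Sigma$ of Euler genus at most $g$, so that $m=O(n)$. Build $\Gamma$ by expanding each node into a small tree, so that all degrees are at most 3, and subdividing each original edge $e$ by a node $v_e$. Then $N=O(n)$.

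In the system of Theorem 1, write $x_e$ for $x_{v_e}$ and set all other node weights to zero. Add the $O(m)$ inequalities

$$x_e\le y_{v_e}([P])\qquad\text{for every } e\in E \text{ and every path route } P \text{ of } \Sigma_{v_e}. \tag{8}$$

A cycle $C$ of $G$ through $e$ gives such a route with $x(P)=x(C\setminus\{e\})$. So Theorem 1(a) and (8) imply (1).

Now let $U\subseteq V$. Take a thin neighborhood of the trees of the nodes of $U$, of the edges inside $U$, and of the half-edges from $U$ to $v_e$ for $e\in\delta(U)$. Its boundary can be drawn as a curve system $\mathcal D$ with $x^{\mathcal D}=\delta(U)$. If $e\in\delta(U)$, then every route $P$ in (8) is crossed an odd number of times in total, since a cycle meets a cut evenly. Hence $\operatorname{odd}_{\Sigma_{v_e}}(P)\ge1$, and the solution from Theorem 1(b) satisfies (8). The system is homogeneous, so its projection contains $\operatorname{CUT}(G)$.

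Next, suppose that we have a system for $G-r$, where $r$ is a node. We use the pointed triangulation of Nguyen, Minoux and Nguyen (2017). Introduce $x_{ru}\ge0$ for all $u\neq r$, and impose

$$|x_{ru}-x_{rv}|\le x_{uv}\le x_{ru}+x_{rv}\qquad\text{for every edge } uv \text{ of } G-r .$$

These $O(n+m)$ constraints hold for every semimetric on $V$, and in particular for cuts. Summing them along a cycle through $r$ gives (1) for that cycle. By $a$ applications of this step, every torso with $k$ nodes has a suitable system of size $O(k\log^3 2k)$.

For a general $G\in\mathcal G(g,a)$, we may assume that no bag is contained in a neighboring bag. Then there are at most $n$ bags. Neighboring bags intersect in a clique of a torso, which has bounded size. So the bags have total size $O(n)$.

Take the union of the systems of all torsos, identifying the variables of common edges. Every cut satisfies it. Let $G^+$ be the union of the torsos. Every chordless cycle of $G^+$ lies in one torso. Moreover, inequality (1) for a cycle with a chord is the sum of two such inequalities for shorter cycles. Thus (1) holds in $G^+$, and hence in $G$.

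Finally, let $g=0$ and $x\in\operatorname{MET}(G)$. Shortest path distances, truncated at a large constant, extend $x$ to a semimetric on $V$. Its restriction to each planar graph used above lies in the metric cone of that graph. This is also its cut cone, by Seymour (1981). So all the constraints can be satisfied, and $x\in Q$. ∎

Variables other than distances between pairs of nodes were used throughout. The next proposition shows that merely selecting triangle inequalities cannot give the same size.

**Proposition 1** *Let $G$ be the $2k\times2k$ grid. A system of nonnegativity constraints and triangle inequalities $x_{uv}\le x_{uw}+x_{wv}$ on $V$ that implies (1) involves at least $k^3/24$ triples.*

*Proof:* Consider the $k^4$ rectangles $C$ with one corner in each quadrant. Split the nodes of $C$ into four consecutive nonempty paths, one in each side. Let $e$ be the edge joining the fourth path to the first, and let $U$ consist of the first and third paths. Inequality (1) has positive slack at $\delta(U)$.

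By Farkas' lemma, (1) is a nonnegative combination of inequalities of the system. One of those used has positive slack at $\delta(U)$, and it is tight at every cut at which (1) is tight.

Suppose that its nodes meet at most two of the four paths. Then we can change $U$, away from these nodes, so that membership changes at most once along $C\setminus\{e\}$. This makes (1) tight, a contradiction. So its nodes form a triple meeting three of the paths. Such a triple fixes three sides of $C$ in one of at most 24 ways, and thus serves at most $24k$ rectangles. ∎

We now apply Theorem 1 to the dual graph. Let $\operatorname{CYC}(G)$ be the cone generated by the incidence vectors of the cycles of $G$. By Seymour (1979), it is the set of all $x\in\mathbb R_+^E$ such that

$$x_e\le x(\delta(U)\setminus\{e\})\qquad\text{for every } U\subseteq V \text{ and every } e\in\delta(U). \tag{9}$$

A *tour* is a closed walk that visits every node, identified with its vector of edge multiplicities.

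**Theorem 3** *Fix $g$, and let $G$ be a connected $n$-node graph of Euler genus at most $g$.*

*(a) $\operatorname{CYC}(G)$ has an extended formulation of size $O(n\log^3n)$.*

*(b) There is a linear system of size $O(n\log^3n)$ whose projection on $\mathbb R^E$ contains every tour and satisfies $x(\delta(U))\ge2$ for all $\emptyset\ne U\subsetneq V$.*

*Proof:* Take a cellular embedding of $G$. Build $\Gamma$ from the dual graph as in the proof of Theorem 2, subdividing further if needed to make it simple. Each edge $e$ of $G$ crosses $\Gamma$ at the node $v_e$, which has weight $x_e$. All other weights are zero.

The faces of $\Gamma$ correspond to the nodes of $G$. Let $B(U)$ be the boundary modulo 2 of the union of the faces corresponding to $U$. Then $x(B(U))=x(\delta(U))$.

For (a), add to the system of Theorem 1 the inequalities

$$x_e\le y_{v_e}([B(U)\cap\Sigma_{v_e}])\qquad\text{for } e\in\delta(U).$$

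Only a bounded number of them are distinct for each $e$. By Theorem 1(a), they imply (9).

Conversely, a cycle of $G$ is a curve system, and it crosses $B(U)$ an even number of times. If it contains $e\in\delta(U)$, it crosses $B(U)\cap\Sigma_{v_e}$ an odd number of times. So the solution from Theorem 1(b) satisfies the added inequalities. By homogeneity, the projection is $\operatorname{CYC}(G)$.

For (b), fix $r\in V$ and remove a small open disc around $r$ from the surface. Add each $v\in V\setminus\{r\}$ to $\Gamma$ as an isolated node. Add to the system of Theorem 1 the inequalities

$$y_v([B(U)])\ge2\qquad\text{for } v\in U\subseteq V\setminus\{r\}.$$

Only $O(n)$ of them are distinct, and they imply $x(\delta(U))\ge2$.

A tour, cut open at its visits to $r$, is a curve system. For every $v\ne r$, at least two of its pieces in $\Sigma_v$ join $\partial\Sigma$ to $\partial D_v$. Each of these crosses $B(U)$ an odd number of times when $v\in U$ and $r\notin U$. So the solution from Theorem 1(b) satisfies the added inequalities. ∎

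Adding the degree equations to the system in (b) gives a relaxation of the traveling salesman polytope that is at least as strong as the subtour relaxation. The subtour relaxation itself is obtained from the spanning tree polytope of $G-r$ by adding the degree equations and bounds on the edges at $r$. This gives size $O(n)$ for planar graphs (Williams (2002)), and $O(n^{3/2})$ on a fixed surface (Fiorini et al. (2017); see also Aprile et al. (2021)).

## 4 Conclusions

On every fixed surface, all cycle inequalities of the cut cone can be enforced by a system of size $O(n\log^3n)$ that keeps every cut feasible. Since one variable per edge is needed, this is optimal for connected graphs up to the factor $\log^3 n$, whereas triangle inequalities can require size $\Omega(n^{3/2})$. The same bound holds for the cone of cycles and for a relaxation enforcing the subtour constraints. The constants are large and depend on the genus, and we make no claim about practical performance.

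Two questions remain open. The first is whether $\operatorname{MET}(G)$ itself has a formulation of near-linear size on every fixed surface. This is what multicommodity flow feasibility requires, and we have proved it only for the classes $\mathcal G(0,a)$. The second is whether Theorem 2 holds for every proper minor-closed class. Of the ingredients of the graph minor structure theorem, only vortices are missing. Inside a vortex a cut is no longer a family of curves, so Lemma 2 does not apply.

## References

Albertson, M. O. and Hutchinson, J. P. (1978). On the independence ratio of a graph. *Journal of Graph Theory*, 2:1–8.

Aprile, M., Fiorini, S., Huynh, T., Joret, G., and Wood, D. R. (2021). Smaller extended formulations for spanning tree polytopes in minor-closed classes and beyond. arXiv:2106.11945.

Barahona, F. (1993). On cuts and matchings in planar graphs. *Mathematical Programming*, 60:53–68.

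Barahona, F. and Mahjoub, A. R. (1986). On the cut polytope. *Mathematical Programming*, 36:157–173.

Chambers, E. W., Erickson, J., and Nayyeri, A. (2009). Minimum cuts and shortest homologous cycles. In *Proceedings of the 25th Symposium on Computational Geometry*, pages 377–385.

Colin de Verdière, É., Hubard, A., and de Mesmay, A. (2015). Discrete systolic inequalities and decompositions of triangulated surfaces. *Discrete & Computational Geometry*, 53:587–620.

Fakcharoenphol, J. and Rao, S. (2006). Planar graphs, negative weight edges, shortest paths, and near linear time. *Journal of Computer and System Sciences*, 72:868–889.

Fiorini, S., Huynh, T., Joret, G., and Pashkovich, K. (2017). Smaller extended formulations for the spanning tree polytope of bounded-genus graphs. *Discrete & Computational Geometry*, 57:757–761.

Gilbert, J. R., Hutchinson, J. P., and Tarjan, R. E. (1984). A separator theorem for graphs of bounded genus. *Journal of Algorithms*, 5:391–407.

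Klein, P. N., Mozes, S., and Sommer, C. (2013). Structured recursive separator decompositions for planar graphs in linear time. In *Proceedings of the 45th ACM Symposium on Theory of Computing*, pages 505–514.

Lipton, R. J., Rose, D. J., and Tarjan, R. E. (1979). Generalized nested dissection. *SIAM Journal on Numerical Analysis*, 16:346–358.

Miller, G. L. (1986). Finding small simple cycle separators for 2-connected planar graphs. *Journal of Computer and System Sciences*, 32:265–279.

Nguyen, V. H., Minoux, M., and Nguyen, D. P. (2017). Reduced-size formulations for metric and cut polyhedra in sparse graphs. *Networks*, 69(1):142–150.

Seymour, P. D. (1979). Sums of circuits. In Bondy, J. A. and Murty, U. S. R., editors, *Graph Theory and Related Topics*, pages 341–355. Academic Press.

Seymour, P. D. (1981). Matroids and multicommodity flows. *European Journal of Combinatorics*, 2:257–290.

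Williams, J. C. (2002). A linear-size zero-one programming model for the minimum spanning tree problem in planar graphs. *Networks*, 39:53–60.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466.
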